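# CONVERSE IMPLICIT FUNCTION THEOREMS FOR COUNTABLE SYSTEMS OF FINITE-DIMENSIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Marquees (tents) are the conical approximations from which Boltyanski and Pshenichny derive solvability theorems. This paper enlarges Pshenichny's class by means of a pursuit game. For convex cones that are open in a closed subspace, the resulting calculus holds in all Banach spaces and needs neither complemented subspaces nor linear selectors.

The main results are converses. Let a closed finite-dimensional constraint be imposed on every term of a bounded sequence. Then the game condition is necessary and sufficient for the implicit function theorem to hold for all Lipschitz equations that are strictly differentiable along the cone. A variant of the game is necessary and sufficient for local solvability under all perturbations with zero strict derivative.

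---

Let $a$ be a multivalued mapping from $R^k$ to $R^m$ with closed graph, and let $0\in a(0)$. Consider the system

$$y_j\in a\big(x_j+G_j(y)\big),\qquad j\in J. \tag{1}$$

The unknown $y=(y_j)$ and the parameter $x=(x_j)$ are bounded families, and $G$ vanishes at the origin together with its strict derivative. An implicit function theorem names a property of $a$ which guarantees a small solution for every small $x$, whatever $G$ is. We ask which property is actually needed.

The known sufficient conditions have two sources. For finite $J$ one can use Brouwer's theorem. This leads to Boltyanski's tents [2], which are cones carried into the set by a continuous map tangent to the identity. For arbitrary $J$ one has the iteration of Lyusternik and Graves. It leads to metric regularity, Clarke's cone and related uniform conditions [3–6]. Pshenichny [1] observed that tents must be modified in infinite dimensions, and required the map to be continuously differentiable. His marquees have a calculus in Banach spaces, at the price of a complementation condition in the intersection theorem and a linear selector in the implicit function theorem.

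The two sources cannot simply be merged. Bressan [7] found two sets in $R^4$ that meet in a single point, although a tent of one is strongly transversal to the Clarke cone of the other; see also Sussmann [8]. The converse results known to us answer other questions. In [9] one finds the size of the perturbations that destroy metric regularity. In [10] the robust solvability of finitely many equations is reduced to an extension problem for maps into spheres.

We show that for countably infinite $J$ the question has an exact answer. System (1) is locally solvable for all $G$ if and only if a certain finite-dimensional pursuit game can be won (Theorem 5). This condition is strictly weaker than metric regularity, and a nonzero topological degree does not imply it. The same game describes the largest class of cones in $R^n$ for which the implicit function theorem, in the form of Theorem 2, survives countable repetition of the constraint (Theorem 4). The main step is Theorem 3. It turns a winning strategy of the evader, however long and discontinuous, into a Lipschitz perturbation with no solution in a given ball.

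Some notation is needed. The closed unit ball is $B$, the graph of $a$ is $\operatorname{gf}a$, and $\operatorname{Lin}K=K-K$. Products and spaces of families carry the supremum norm. Sets denoted by $M$ are closed and contain $0$.

**Every cone $K$ is nonempty and convex, $L=\operatorname{Lin}K$ is closed, and $K$ is open in $L$.** In $R^n$ this only means that we pass to the relative interior.

A map $F$ from a neighborhood of $0$ in a Banach space $Z$ to a Banach space $V$ has *strict derivative $A$ along $L$* if $A:L\to V$ is a bounded linear operator and, for each $\theta>0$,

$$\|F(z+v)-F(z)-Av\|\le\theta\|v\|$$

for all sufficiently small $z\in Z$ and $v\in L$. A continuously differentiable map has this property for every $L$.

## 1. PURSUIT MARQUEES

Let $L$ be a closed subspace of $Z$, let $\varepsilon,r>0$, and put $r_n=2^{-n}r$. Two players move a point that starts at $z_0$. At step $n=0,1,\dots$ the *evader* chooses $v_n$. Then the *pursuer*, who knows all previous moves, replies with $e_n$. The rules are

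$$z_{n+1}=z_n+v_n+e_n,\qquad v_n\in L,\quad \|v_n\|\le r_n,\qquad e_n\in Z,\quad \|e_n\|\le\varepsilon r_n .$$

The pursuer wins if $\lim z_n\in M$. Let $W(M,L,\varepsilon,r)$ be the set of points $z_0$ from which he has a winning strategy. Games with geometrically decreasing moves go back to Schmidt [11].

**DEFINITION** *The cone $K$ is a pursuit marquee for $M$ if every $\bar z\in K$ has a radius $r>0$ such that, for every $\varepsilon>0$,*

$$\bar z\in W(\lambda^{-1}M,\operatorname{Lin}K,\varepsilon,r)$$

*for all sufficiently small $\lambda>0$.*

We begin with two lemmas.

**LEMMA 1** *If $z\in W(M,L,\varepsilon,r)$, $w\in L$, $r'>0$ and $\|w\|+r'\le r$, then $z+w\in W(M,L,\varepsilon r/r',r')$.*

PROOF The pursuer adds $w$ to the first move of the evader and follows his old strategy. Q.E.D.

The same comparison of games shows that the definition is unchanged when the norm is replaced by an equivalent one. In the next lemma the iteration of Graves [3] is run inside the game.

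**LEMMA 2** *Let $z_0\in W(M,L,\varepsilon,r)$ with $\varepsilon\le1$. Let $A:L\to V$ be a bounded operator such that each $w\in V$ equals $Au$ for some $u$ with $\|u\|\le\mu\|w\|$. Let $\Phi:z_0+6rB\to V$ be continuous and satisfy*

$$\|\Phi(z+v+e)-\Phi(z)-Av\|\le\theta\|v\|+c\|e\| \tag{2}$$

*whenever $\|z-z_0\|\le4r$, $v\in L$ and $\|v\|,\|e\|\le r$. Suppose that*

$$\|\Phi(z_0)\|\le\delta r,\qquad 2(\theta+c\varepsilon)\le\delta\le\frac1{2\mu}.$$

*Then*

$$z_0\in W\big(M\cap\Phi^{-1}(0),\ \operatorname{Kern}A,\ 2(\mu\delta+\varepsilon),\ r/2\big).$$

*In particular, $\Phi$ has a zero in $M$ within distance $2(\mu\delta+\varepsilon)r$ of $z_0$.*

PROOF The pursuer maintains the inequality $\|\Phi(z_n)\|\le\delta r_n$. Suppose the evader plays $v\in\operatorname{Kern}A$ with $\|v\|\le r_n/2$. Choose $u\in L$ with

$$Au=-\Phi(z_n),\qquad \|u\|\le\mu\delta r_n\le r_n/2 .$$

Then $v+u$ is a legal move of the evader in the original game. Let $e$ be the winning reply to it. In the new game the pursuer replies with $u+e$, whose norm is at most $(\mu\delta+\varepsilon)r_n$.

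The positions in the two games coincide and stay in $z_0+4rB$. By (2),

$$\|\Phi(z_{n+1})\|\le(\theta+c\varepsilon)r_n\le\delta r_{n+1}.$$

Hence the limit lies in $M$ and is a zero of $\Phi$. For the last assertion, let the evader always play $0$. Q.E.D.

**THEOREM 1** *Let $K,K_1,K_2$ be pursuit marquees for $M,M_1,M_2$, with linear hulls $L,L_1,L_2$.*

1. *$K_1\times K_2$ is a pursuit marquee for $M_1\times M_2$.*
2. *Let $F$ be Lipschitz on a closed ball about $0$, with $F(0)=0$ and strict derivative $A$ along $L$. If $AL=V$ and $K\cap\operatorname{Kern}A\ne\emptyset$, then $K\cap\operatorname{Kern}A$ is a pursuit marquee for $M\cap F^{-1}(0)$.*
3. *If $M_1,M_2\subseteq Z$, $L_1+L_2=Z$ and $K_1\cap K_2\neq\emptyset$, then $K_1\cap K_2$ is a pursuit marquee for $M_1\cap M_2$.*

PROOF 1. By Lemma 1 the two games can be played with a common radius. The pursuer plays them simultaneously.

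2. The cone $K\cap\operatorname{Kern}A$ is open in $\operatorname{Kern}A$. Take a point $\bar z$ of it, and let $r$ be its radius for $M$. The open mapping theorem supplies $\mu$. Let $c$ be a Lipschitz constant of $F$. Given a small $\delta>0$, choose $\theta>0$ and $\varepsilon\le\delta$ with $2(\theta+c\varepsilon)\le\delta$.

For small $\lambda$ the map $\Phi(z)=F(\lambda z)/\lambda$ satisfies (2) with $z_0=\bar z$. Also $\Phi(\bar z)\to A\bar z=0$ as $\lambda\to0$. Lemma 2, applied to $\lambda^{-1}M$, gives a winning strategy with radius $r/2$ and with $2(\mu+1)\delta$ in place of $\varepsilon$. Since $\delta$ is arbitrary, the assertion follows.

3. Apply parts 1 and 2 to $F(z_1,z_2)=z_1-z_2$, and keep the first components of all positions and moves. Q.E.D.

**THEOREM 2** *Let $K$ be a pursuit marquee for $M\subseteq Z$. Let $F:R\times Z\to V$ be Lipschitz near $0$, with $F(0)=0$ and strict derivative $(t,v)\mapsto tb+Av$ along $R\times L$. Suppose that*

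$$AL=V,\qquad \bar z\in K,\qquad b+A\bar z=0 .$$

*Then for all small $\lambda>0$ there are points $z(\lambda)\in M$ such that*

$$F(\lambda,z(\lambda))=0,\qquad z(\lambda)=\lambda\bar z+o(\lambda).$$

PROOF Repeat the proof of part 2 above with $\Phi(z)=F(\lambda,\lambda z)/\lambda$. Now $\Phi(\bar z)\to b+A\bar z=0$. For each small $\delta$ and all small $\lambda$, Lemma 2 gives a solution within $2(\mu+1)\delta r\lambda$ of $\lambda\bar z$. Let $\delta$ tend to zero sufficiently slowly with $\lambda$. Q.E.D.

REMARK Take $M=\operatorname{gf}a$, $(\bar x,\bar y)\in K$ and $F(t,x,y)=x-t\bar x$. If $K$ projects onto the whole space of the variable $x$, we obtain $a(\lambda\bar x)\ne\emptyset$ for every $\bar x$ and all small $\lambda>0$. This is the directional conclusion of Theorem 6 in [1], without its linear selector. Likewise, part 3 of Theorem 1 does not use condition 3 of Theorem 5 in [1]. On the other hand, we assume that $\operatorname{Lin}K$ is closed, which [1] does not.

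EXAMPLE 1 Let $K$ be a marquee in the sense of [1]. Then for $\bar z\in K$ there are $r>0$ and a continuously differentiable map $\Psi$ with $\Psi(0)=0$ and $\Psi'(0)=I$, such that $\Psi_\lambda(z)=\Psi(\lambda z)/\lambda$ sends $\bar z+(2rB\cap L)$ into $\lambda^{-1}M$ for small $\lambda$.

On this ball, both the supremum norm and the Lipschitz constant of $\Psi_\lambda-I$ tend to zero. The pursuer therefore wins by keeping

$$z_{n+1}=\Psi_\lambda(\bar z+v_0+\dots+v_n).$$

So $K$ is a pursuit marquee.

EXAMPLE 2 Let $M\subseteq R^n$, and let $K$ be the relative interior of its Clarke tangent cone at $0$. For $\bar z\in K$ choose $r$ so that $D=\bar z/2+(rB\cap L)$ lies in $K$. Since $D$ is compact,

$$t^{-1}\operatorname{dist}(z+tw,M)\to0\qquad\text{as } z\to0 \text{ in } M,\ t\downarrow0,$$

uniformly in $w\in D$. Put $w_n=z_n-2^{-n}\bar z$. Then $w_0=0$ and $w_{n+1}\in w_n+2^{-n}D+e_n$. For small $\lambda$ the pursuer can thus keep every $w_n$ in $\lambda^{-1}M$, and he wins. So $K$ is a pursuit marquee.

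EXAMPLE 3 Consider the plane set

$$M=\Big\{\Big(\sum_{i\ge1}d_i2^{-i},\ \sum_{i\ge1}d_i10^{-i}\Big):\ d_i\in\{-2,-1,0,1,2\}\Big\}.$$

The second coordinate determines the digits, so $M$ is a Cantor set. It contains no nonconstant curve, and hence has no nonzero tent. Nevertheless $R\times\{0\}$ is a pursuit marquee for $M$.

To see this, fix $\bar x$, put $r=\max(1,|\bar x|)$, and play for $M$ from $(\lambda\bar x,0)$ with radius $\lambda r$. Choose $p$ with $2^{-p-1}<\lambda r\le2^{-p}$. Let $s_n$ be a multiple of $2^{-p-n}$ nearest to the first coordinate after the evader's move $n$, and put $s_{-1}=0$. The integer

$$d_{p+n}=2^{p+n}(s_n-s_{n-1})$$

has modulus at most $5/2$, hence at most $2$. The pursuer replies with $(0,d_{p+n}10^{-p-n})$. These replies are legal for $\varepsilon=4\cdot5^{-p}$, which tends to zero with $\lambda$, and the limit lies in $M$.

## 2. PERTURBATIONS WITHOUT SOLUTIONS

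Suppose now that the evader wins. We wish to imitate his strategy by a Lipschitz map, which reads the successive digits of $y_j$ as moves of the pursuer. A continuous map cannot read digits near the thresholds at which they change. We therefore let the thresholds for $y_j$ depend on the whole family $y$, in such a way that at least one term avoids all of its thresholds.

Let $\bar N=\{0,1,2,\dots,\infty\}$ with its usual compact topology, and let $\Lambda=2^9$. The first lemma is an explicit instance of a known phenomenon, the existence of Lipschitz maps without approximate fixed points [13].

**LEMMA 3** *There is a $5$-Lipschitz map $P:[0,1]^{\bar N}\to[0,1]^{\bar N}$ such that for every $u$ some index $i$ satisfies $|u_i-P_i(u)|>1/10$.*

PROOF Let $\psi(t)=\min(1,\max(0,5t-2))$ and $\sigma=\limsup_{i\to\infty}u_i$, where $i$ runs through the integers. Put

$$P_0(u)=1-\psi(\sigma-1/4),\qquad P_{i+1}(u)=\psi(u_i),\qquad P_\infty(u)=\psi(\sigma).$$

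Suppose that $\|u-P(u)\|\le0.1$. If some $u_i\le0.4$, then all later terms are at most $0.1$. If some $u_i\ge0.6$, then all later terms are at least $0.9$.

If $\sigma>0.6$, it follows that $\sigma\ge0.9$. Then $P_0(u)=0$, so $u_0\le0.1$ and $\sigma\le0.1$. If $\sigma\le0.6$, then $P_0(u)=1$, so $u_0\ge0.9$ and $\sigma\ge0.9$. Both cases are contradictory. Q.E.D.

The next lemma produces one index that is good at many scales at once. What matters is that its constants do not depend on the number $Q$ of scales.

**LEMMA 4** *Let $T=\bar N^Q$, $\rho>0$ and $\eta_q=\rho\Lambda^{-q}$. Let $E$ be a metric space, and let $u_q:E\to[0,1]^T$ be $(1/\eta_q)$-Lipschitz for $q=1,\dots,Q$. Then there are $(10/\eta_q)$-Lipschitz maps $p_q:E\to[0,1]^T$ such that for every $y\in E$ some $j\in T$ satisfies*

$$|u_{q,j}(y)-p_{q,j}(y)|\ge1/20\qquad\text{for all } q=1,\dots,Q .$$

*If, for a given $y$, all $u_q(y)$ are continuous functions on $T$, then so are all $p_q(y)$.*

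PROOF Write $j=(j_1,\dots,j_Q)$, $h_q=u_q-p_q$ and

$$d_{s,q}=\frac{1+2^{s-q}}{20},\qquad s\le q .$$

We construct $p_1,p_2,\dots$ in turn so that the following holds.

$(H_q)$ For every $y$ and every $j_{q+1},\dots,j_Q$ there are $j_1,\dots,j_q$ such that $|h_{s,j}(y)|\ge d_{s,q}$ for all $s\le q$.

Statement $(H_0)$ is empty, and $(H_Q)$ gives the required inequalities. Assume $(H_{q-1})$. Define the penalty

$$\Pi_j(y)=\max_{s<q}\ 20\cdot2^{q-s}\big(d_{s,q-1}-|h_{s,j}(y)|\big)_+ ,$$

with $\Pi=0$ when $q=1$. Each $h_s$ is $(11/\eta_s)$-Lipschitz, so the Lipschitz constant of $\Pi$ is at most

$$\max_{s<q}\ 220\,(2/\Lambda)^{q-s}/\eta_q\le1/\eta_q .$$

Since $d_{s,q-1}-d_{s,q}=2^{s-q}/20$, we also have

$$\Pi_j(y)<1\ \Longrightarrow\ |h_{s,j}(y)|\ge d_{s,q}\quad\text{for all } s<q. \tag{3}$$

Fix $j_{q+1},\dots,j_Q$. For $j_q=i$ put

$$U_i(y)=\sup_{j_1,\dots,j_{q-1}}\big(u_{q,j}(y)-\Pi_j(y)\big),\qquad p_{q,j}(y)=P_i(U(y)).$$

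By $(H_{q-1})$, one of the indices in the supremum has zero penalty. Hence $0\le U_i\le1$. The map $U$ is $(2/\eta_q)$-Lipschitz, so $p_q$ is $(10/\eta_q)$-Lipschitz.

Given $y$, use Lemma 3 to choose $j_q=i$ with $|U_i-P_i(U)|>1/10=d_{q,q}$. There are two cases.

- If $U_i<P_i(U)-1/10$, choose $j_1,\dots,j_{q-1}$ with $\Pi_j=0$. Then $u_{q,j}\le U_i$, so $h_{q,j}<-1/10$.
- If $U_i>P_i(U)+1/10$, choose them with $u_{q,j}-\Pi_j>P_i(U)+1/10$. Then $h_{q,j}>1/10$ and $\Pi_j<u_{q,j}\le1$.

In both cases (3) gives $(H_q)$.

Finally, the supremum of a continuous function over a compact factor is continuous in the remaining variables. For a continuous $U$ we have $\sigma=U_\infty$, and the formulas of Lemma 3 show that $P(U)$ is jointly continuous in $(j_q,\dots,j_Q)$. This proves the last assertion. Q.E.D.

From now on $X=R^k$ and $Y=R^m$ carry the maximum norms, and $M\subseteq X\times Y$. Let $W_Y(M,\kappa,r)$ be the pursuer's winning set in the game with $L=X\times\{0\}$ and $\varepsilon=\kappa$, when his replies must lie in $\{0\}\times Y$. The number $\kappa$ need not be small.

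**THEOREM 3** *Let $m\ge1$ and $C=800\Lambda^m$. Suppose that $(x_0,0)\notin W_Y(M,\kappa,r)$. Then there are a countable compact metric space $T$, a number $\beta>0$ and a map $g:\ell_\infty(T,Y)\to\ell_\infty(T,X)$ such that:*

1. *$g$ is $(C/\kappa)$-Lipschitz, and $\|g_j(y)-x_0\|\le2r$ for all $j$ and $y$;*
2. *if $\|y\|\le\kappa r/C$, then $\operatorname{dist}\big((g_j(y),y_j),M\big)\ge\beta$ for some $j\in T$;*
3. *$g$ takes continuous functions on $T$ to continuous functions.*

PROOF *The evader wins in finitely many steps.* We use the backward construction familiar from pursuit theory [12]. Put

$$D_N^N=\{z:\operatorname{dist}(z,M)\le2\kappa r_N\}.$$

For $n<N$, let $D_n^N$ consist of the points $z$ such that every move $v$ legal at step $n$ has a legal reply $e$ with $z+v+e\in D_{n+1}^N$. The legal replies form a compact set, so all these sets are closed. Taking $v=0$ shows that $D_N^{N+1}\subseteq D_N^N$. Hence $D_n^N$ decreases as $N$ grows.

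By compactness of the replies, a pursuer who is in $\bigcap_ND_n^N$ can answer any move and land in $\bigcap_ND_{n+1}^N$. If he does so forever, he wins. Therefore $(x_0,0)\notin D_0^N$ for some $N$, and we may take $N=9Q$ with $Q\ge1$. Fix a strategy of the evader that keeps the position outside $D_n^N$ at each step $n$. Against all legal replies it ensures

$$\operatorname{dist}(z_N,M)>2\kappa r_N. \tag{4}$$

*Reading digits.* Put $\rho=\kappa r/(2\Lambda^{m-1})$ and $\eta_q=\rho\Lambda^{-q}$ for all integers $q$. Let $l(1),l(2),\dots$ run cyclically through $1,\dots,m$, and write $w^l$ for the coordinates of $w\in Y$. Call a point $(w,\tau)\in Y\times R^Q$ *readable* if $\|w\|\le\rho$ and, for $q=1,\dots,Q$,

$$0\le\tau_q\le\eta_q,\qquad \big|\operatorname{dist}(w^{l(q)},2\eta_q\mathbb Z)-\tau_q\big|\ge\eta_q/20 .$$

If the last difference is negative, then $w^{l(q)}$ lies within $19\eta_q/20$ of an even multiple of $\eta_q$. If it is positive, the same holds for an odd multiple. This multiple is called the $q$-th *digit* of $(w,\tau)$.

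Two readable points with different $q$-th digits are at distance at least $\eta_q/20$. Indeed, if the digits have different parity, a $2$-Lipschitz function changes by at least $\eta_q/10$. If they have the same parity, the coordinates $w^{l(q)}$ differ by at least $\eta_q/10$.

*The play attached to a readable point.* Let $w_0=0$. Obtain $w_q$ from $w_{q-1}$ by replacing coordinate $l(q)$ with the $q$-th digit. Every coordinate is renewed once in $m$ steps, and $\|w\|\le\eta_0$. Hence

$$\|w_q-w\|\le\eta_{q-m+1}=\kappa r_{9q}/2,\qquad 0\le q\le Q .$$

The pursuer may therefore play $(0,w_q-w_{q-1})$ at step $9(q-1)$, and zero at all other steps. Against the fixed strategy, this play ends at a point $z_N=(\xi,w_Q)$. Here $\xi$ depends only on the digits, and $\|\xi-x_0\|\le2r$. By (4),

$$\operatorname{dist}\big((\xi,w),M\big)\ge\beta:=\kappa r_N. \tag{5}$$

Suppose the digits of two readable points first differ at place $q$. The two plays agree up to and including the evader's move at step $9(q-1)$. Hence

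$$\|\xi-\xi'\|\le2\sum_{n>9(q-1)}r_n=2r\Lambda^{1-q}.$$

The two points are at distance at least $\rho\Lambda^{-q}/20$. So $\xi$ is Lipschitz on the readable set, with constant

$$40\Lambda r/\rho=80\Lambda^m/\kappa .$$

Extend each coordinate of $\xi$ with the same constant by McShane's formula, and truncate. This gives a map $\gamma:Y\times R^Q\to x_0+2rB$.

*Choice of the thresholds.* Apply Lemma 4 with $T=\bar N^Q$, $E=\ell_\infty(T,Y)$ and

$$u_{q,j}(y)=\operatorname{dist}\big(y_j^{l(q)}/\eta_q,\,2\mathbb Z\big).$$

Define

$$g_j(y)=\gamma\big(y_j,\ \eta_1p_{1,j}(y),\dots,\eta_Qp_{Q,j}(y)\big).$$

The argument of $\gamma$ is $10$-Lipschitz in $y$, which proves assertion 1. If $\|y\|\le\kappa r/C\le\rho$, then by Lemma 4 this argument is readable for some $j$, and (5) gives assertion 2. Assertion 3 follows from the last statement of Lemma 4. Q.E.D.

## 3. CONVERSE THEOREMS

Let $M$ and $K$ lie in $R^n$. Put

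$$M^\infty=\{z\in\ell_\infty(R^n):\ z_j\in M\text{ for all } j\}.$$

Let $K^\infty$ consist of the sequences whose terms lie in a compact subset of $K$. It is a convex cone, open in its linear hull $\ell_\infty(L)$. Any countably infinite set may serve as the index set. Choose coordinates $R^n=X\times Y$ with $L=X\times\{0\}$, and identify $L$ with $X$.

**THEOREM 4** *For a closed set $M\subseteq R^n$ containing $0$ and a relatively open convex cone $K$, the following are equivalent:*

1. *$K$ is a pursuit marquee for $M$.*
2. *$K^\infty$ is a pursuit marquee for $M^\infty$.*
3. *The conclusion of Theorem 2 holds for $M^\infty$ and $K^\infty$, for all $V$, $F$ and $\bar z$ that satisfy its remaining hypotheses.*
4. *For every $\bar x\in K^\infty$ and every Lipschitz map $G:\ell_\infty(Y)\to\ell_\infty(X)$ with $G(0)=0$, the system*

$$\big(\lambda\bar x_j+G_j(y),\ y_j\big)\in M\qquad\text{for all } j \tag{6}$$

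*has solutions $y(\lambda)=o(\lambda)$, defined for all small $\lambda>0$.*

PROOF $1\Rightarrow2$. The terms of $\bar x\in K^\infty$ lie in a compact subset of $K$. Cover it by finitely many balls centered in $K$, each having half the radius that the definition assigns to its center. Let $r$ be the least radius of these balls. By Lemma 1, for each $\varepsilon$ and all small $\lambda$, every $\bar x_j$ belongs to $W(\lambda^{-1}M,L,\varepsilon,r)$. The pursuer plays each coordinate separately.

$2\Rightarrow3$. This is Theorem 2.

$3\Rightarrow4$. Take $F(t,x,y)=x-t\bar x-G(y)$.

$4\Rightarrow1$. Take $x_0\in K$ and $r>0$ such that the closed ball of $X$ with center $x_0$ and radius $2r$ lies in $K$. We prove the stronger statement that, for every $\varepsilon>0$,

$$(x_0,0)\in W_Y(\lambda^{-1}M,\varepsilon,r)\quad\text{for all small }\lambda. \tag{7}$$

If $Y=\{0\}$, apply (6) to a sequence $\bar x$ dense in the ball. The whole ball then lies in $\lambda^{-1}M$, and (7) follows.

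Now let $Y\ne\{0\}$, and suppose that (7) fails for some $\varepsilon$ along a sequence $\lambda_i\to0$. Apply Theorem 3 to each set $\lambda_i^{-1}M$ with $\kappa=\varepsilon$. This gives spaces $T_i$ and maps $g^i$. Take the disjoint union of the $T_i$ as the index set, and write $y^i$ for the restriction of $y$ to $T_i$. For $j\in T_i$ put

$$\bar x_j=g^i_j(0),\qquad G_j(y)=\lambda_i\big(g^i_j(y^i/\lambda_i)-g^i_j(0)\big).$$

All $\bar x_j$ lie in the chosen ball, so $\bar x\in K^\infty$. The map $G$ is $(C/\varepsilon)$-Lipschitz and vanishes at $0$.

For $\lambda=\lambda_i$ and $j\in T_i$, system (6) reads

$$\big(g^i_j(y^i/\lambda_i),\ y_j/\lambda_i\big)\in\lambda_i^{-1}M .$$

By Theorem 3, every solution satisfies $\|y\|>\lambda_i\varepsilon r/C$. This contradicts condition 4. Q.E.D.

REMARK Consider any rule that attaches cones to closed sets in Banach spaces. Suppose that its cones satisfy the conclusion of Theorem 2, and that it attaches $K^\infty$ to $M^\infty$ whenever it attaches $K$ to a set $M\subseteq R^n$. By Theorem 4, all its cones in $R^n$ are pursuit marquees. Pursuit marquees themselves form such a rule, so on finite-dimensional sets they form the largest one.

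Moreover, two pairs that satisfy condition 4 separately obey the intersection rule of Theorem 1. Thus a conflict like that of [7] cannot occur among them.

We return to system (1). Call it *locally solvable* if for each $\eta>0$ it has a solution with $\|y\|\le\eta$ for all sufficiently small $x$. No estimate, uniqueness or continuity of the solution is required.

**THEOREM 5** *Let $a$ be a multivalued mapping from $X=R^k$ to $Y=R^m$, $m\ge1$, with closed graph and $0\in a(0)$. The following are equivalent:*

1. *There is $\kappa>0$ such that $0\in W_Y(\operatorname{gf}a,\kappa,r)$ for arbitrarily small $r>0$.*
2. *System (1) is locally solvable in bounded sequences for every $G:\ell_\infty(Y)\to\ell_\infty(X)$ with $G(0)=0$ and zero strict derivative at $0$.*
3. *For every countable compact metric space $J$, system (1) is locally solvable in continuous functions for every continuously differentiable $G:C(J,Y)\to C(J,X)$ with $G(0)=0$ and $G'(0)=0$.*

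PROOF *Condition 1 implies conditions 2 and 3.* In both settings the finitely valued elements are dense. Choose a winning radius $r$ so small that $2\kappa r\le\eta$ and $G$ is $1/(4\kappa)$-Lipschitz on $2\kappa rB$. Let $\|x\|\le r/2$.

Start with $\xi^0=0$ and $y^0=0$. At step $n$ choose a finitely valued $\xi^{n+1}$ with

$$\|\xi^{n+1}-x-G(y^n)\|\le r_n/8 .$$

At each index, regard $\xi^{n+1}-\xi^n$ as the move of the evader, and add the winning reply to $y^n$ to obtain $y^{n+1}$. The first move has norm at most $5r/8$. For $n\ge1$,

$$\|\xi^{n+1}-\xi^n\|\le\frac{r_n}8+\frac{r_{n-1}}8+\frac{r_{n-1}}4<r_n ,$$

so all moves are legal.

The reply at an index depends only on the moves made there. Hence $y^{n+1}$ is finitely valued, and it is continuous in the setting of condition 3. The limit $y$ solves (1) and satisfies $\|y\|\le2\kappa r$.

*If condition 1 fails, so does condition 2.* For each $\kappa$ the pursuer has no winning strategy for any small $r$. Put $\rho_i=2^{-i}$. Choose $\kappa_i\to\infty$ so slowly that

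$$0\notin W_Y\big(\operatorname{gf}a,\ \kappa_i,\ C\rho_i/\kappa_i\big)\qquad\text{for all } i\ge i_0 .$$

Theorem 3 gives $T_i$, $\beta_i$ and $g^i$. The map $g^i$ is $(C/\kappa_i)$-Lipschitz and bounded by $2C\rho_i/\kappa_i$, and assertion 2 of that theorem holds on the ball of radius $\rho_i$.

Let $J$ be the one-point compactification of the disjoint union of all $T_i$ and one further point $*$. Let $\chi:R\to[0,1]$ be smooth, equal to $1$ on $[1/2,1]$ and zero outside $[1/4,2]$. With $\nu(y)=\|y\|$, put

$$G_j(y)=\chi\big(\nu(y)/\rho_i\big)\,g^i_j(y|_{T_i}),\qquad j\in T_i, \tag{8}$$

and let $G_j=0$ at the two remaining points.

The $i$-th block of $G$ has Lipschitz constant $O(1/\kappa_i)$ and vanishes when $\nu(y)\le\rho_i/4$. Therefore $G(0)=0$, and the strict derivative of $G$ at $0$ is zero.

There are arbitrarily small $x_*\in X$ with $0\notin a(x_*)$, since otherwise the pursuer would win for small $r$ without moving. Let $x$ equal $x_*$ at $*$ and zero elsewhere. Then $y=0$ is not a solution of (1). If $0<\nu(y)\le\rho_{i_0}$, choose $i\ge i_0$ with $\rho_i/2<\nu(y)\le\rho_i$. On $T_i$ we have $G=g^i$, so Theorem 3 shows that $y$ is not a solution. Thus condition 2 fails.

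*If condition 1 fails, so does condition 3.* Keep the same $J$. The space $E=C(J,Y)$ has a separable dual. Hence it has an equivalent norm $\nu\ge\|\cdot\|$ that is continuously differentiable away from $0$.

We use the following result of Hájek and Johanis [14]. If $E$ is a separable Banach space with such a norm and $S$ is a compact metric space, there is a constant $C'$ such that every $\theta$-Lipschitz map $E\to C(S)$ is a uniform limit of continuously differentiable $C'\theta$-Lipschitz maps.

Take $S=J\times\{1,\dots,k\}$. By assertion 3 of Theorem 3, the map $y\mapsto g^i(y|_{T_i})$, extended by zero outside the open and closed set $T_i$, takes $E$ into $C(S)$. Replace it by a smooth approximation with error less than $\min(\beta_i/2,\rho_i/\kappa_i)$. Now use (8) with these approximations and the new $\nu$.

The Lipschitz constants of the blocks are still $O(1/\kappa_i)$. Near any $y\ne0$ only finitely many blocks are nonzero. Hence $G$ maps $E$ into $C(J,X)$ and is continuously differentiable away from $0$. Also $G'(0)=0$ and $G'(y)\to0$ as $y\to0$. The argument excluding solutions is unchanged, because the errors are smaller than $\beta_i$. Q.E.D.

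EXAMPLE 4 Let $a$ be single-valued and continuous. Then condition 1 of Theorem 5 holds if and only if $a$ is Lipschitz near $0$.

If $a$ is Lipschitz, the pursuer follows its graph. Conversely, suppose that he wins with $\kappa$ and $r$. Take distinct $x,x'$ of norm at most $r/4$, and choose $n\ge1$ with $r_{n+1}<\|x-x'\|\le r_n$. In one play the evader's only move is $v_0=x$. In another he also plays $v_n=x'-x$. The replies agree before step $n$, so

$$\|a(x)-a(x')\|\le4\kappa r_n\le8\kappa\|x-x'\| .$$

Together with (7), the same argument shows that $X\times\{0\}$ is a pursuit marquee for $\operatorname{gf}a$ exactly when $a$ has zero strict derivative at $0$.

For instance, $a(x)=x^2\sin(x^{-2})$, $a(0)=0$, is differentiable everywhere, and the horizontal axis is a tent of its graph. For finite $J$, system (1) is always locally solvable by Brouwer's theorem. By Theorem 5, local solvability fails in $C(J)$ for some countable compact $J$ and some continuously differentiable $G$. So a strengthening of Boltyanski's definition, such as the one made in [1], cannot be avoided.

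EXAMPLE 5 Let $\operatorname{gf}a$ be the Cantor set of Example 3. The replies used there lie in $\{0\}\times Y$, so $a$ satisfies all the conditions of Theorem 5. Yet no part of this graph containing the origin has the Aubin property there. Otherwise polygonal lines and the Arzelà–Ascoli theorem would produce a nonconstant curve in the set. Thus the criterion of Theorem 5 cannot be replaced by metric regularity of $a^{-1}$, or of any part of it.

REMARK The converses are proved only for finite-dimensional constraint sets, and the constant in Theorem 3 depends on $m$. We do not know whether it can be made independent of the dimension. In Theorem 4 the equations used to prove necessity are only Lipschitz in the directions transversal to $\operatorname{Lin}K^\infty$. We do not claim that smooth equations would suffice there.
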